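# Consistent Estimation of Misspecified Independent Component Models with a Single Cosine

Claude

*Autonomous unpublished manuscript*

**Abstract**

In independent component analysis (ICA), the densities of the components are rarely known, so the model that is fitted is usually wrong. The paper that introduced score matching reported a simulation in which the method appeared to remain consistent nevertheless. We ask whether there is a parametric density model for which this holds whatever the components are. The logistic model of that simulation is not one: with Laplacian components, it is inconsistent whenever the columns of the mixing matrix are not orthogonal. Our main result is that such a model does exist. Its log-density is a quadratic plus a single cosine, with four parameters per component. On whitened data, the global minimizer of the score matching objective over orthogonal matrices is consistent for every identifiable ICA model whose components have densities and finite variances. It converges at the parametric rate if a moment of order above four is finite. With one more parameter, and finite fourth moments, maximum likelihood is also consistent, without any orthogonality constraint.

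**Keywords:** score matching, independent component analysis, misspecification, Stam inequality, entropy power inequality

## 1. Introduction

A statistical model can be wrong and still give the right value for the parameter of interest. Independent component analysis relies on this more than most methods do.

Suppose that we observe independent copies $\mathbf x(1),\dots,\mathbf x(T)$ of
$$\mathbf x=\mathbf A\mathbf s,$$
where $\mathbf A$ is an invertible $n\times n$ matrix and $n\ge2$. Throughout, the components $s_i$ are independent, have probability density functions (pdf's), zero means and unit variances, and at most one of them is Gaussian. The last condition is necessary for identifiability (Comon, 1994). A matrix $\mathbf W$ is *separating* if $\mathbf{WA}$ has exactly one nonzero entry in each row and column.

To find one, it is customary to fit a model
$$\log q(\mathbf x)=\sum_{k=1}^n G_k(\mathbf w_k^T\mathbf x),\tag{1}$$
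in which the $G_k$ are guessed or taken from a small parametric family. Hyvärinen (2005, Section 3.2) fitted (1) by score matching. In one of his simulations the model was logistic and the components were Laplacian, yet the error appeared to go to zero.

This raises a question: *is there a parametric family of functions $G$ for which score matching is consistent whatever the distributions of the components?* The guarantees we know for parametric ICA models are local, or exclude some non-Gaussian components. The density models known to work for all components are infinite-dimensional (Samworth and Yuan, 2012).

In this paper, we show that a quadratic plus one cosine of adjustable frequency is enough. This family cannot approximate a general pdf, and the cosine may be constrained to be arbitrarily weak. It works because the classical convolution inequalities for Fisher information and entropy remain exactly true when these quantities are computed within the family. We obtain consistency for both score matching and maximum likelihood. We also show that the simulation that prompted the question is, for almost every $\mathbf A$, an example of inconsistency.

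## 2. Estimation with the Cosine Model

Fix any two numbers $\rho>0$ and $\Omega>0$. The *cosine model* consists of the non-normalized log-densities $G(\cdot;\theta)$ with
$$G''(\xi;\theta)=-1+\gamma\cos(\omega\xi+\tau),\qquad G'(0;\theta)=b,\tag{2}$$
where $\theta=(b,\gamma,\tau,\omega)\in\mathbb R\times[0,\rho]\times[0,2\pi]\times[0,\Omega]$. For $\omega>0$, this is a Gaussian log-density plus a cosine. If $\rho<1$, all the densities in the model are strongly log-concave. We write $G'(\xi)=-\xi+h(\xi)$, and denote by $\mathcal H$ the set of functions $h$ obtained in this way.

As usual in ICA, we whiten the data. Let $\mathbf z(t)=\mathbf V(\mathbf x(t)-\bar{\mathbf x})$, where $\mathbf V$ is any matrix such that $\frac1T\sum_t\mathbf z(t)\mathbf z(t)^T=\mathbf I$. We fit $\log q(\mathbf z)=\sum_kG(\mathbf u_k^T\mathbf z;\theta_k)$, where the $\mathbf u_k^T$ are the rows of an orthogonal matrix $\mathbf U$.

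The score matching objective is the sample average of $\Delta\log q+\frac12\|\nabla\log q\|^2$ (Hyvärinen, 2005). Since $\mathbf U$ is orthogonal and the data are white, it equals
$$\tilde J(\mathbf U,\boldsymbol\theta)=-\frac n2-\frac1{2T}\sum_{t=1}^T\sum_{k=1}^nf(\mathbf u_k^T\mathbf z(t);\theta_k),\tag{3}$$
where
$$f(\xi;\theta)=2\xi h(\xi)-2h'(\xi)-h(\xi)^2 .$$
Our estimator is $\hat{\mathbf W}=\hat{\mathbf U}\mathbf V$, where $(\hat{\mathbf U},\hat{\boldsymbol\theta})$ is any global minimizer of (3). For given $\mathbf u_k$ and $\omega_k$, the objective is a convex quadratic function of $(b_k,\gamma_k\cos\tau_k,\gamma_k\sin\tau_k)$.

To see what is being estimated, define for any random variable $y$ of zero mean and unit variance
$$v(y;h)=E\{2yh(y)-2h'(y)-h(y)^2\},\qquad D(y)=\max_{h\in\mathcal H}v(y;h).\tag{4}$$
The best $b$ makes $E\{h(y)\}=0$, and then $|b|\le\rho E|y|\le\rho$. So we may restrict $\theta$ to a compact set $\Theta$, both here and in (3), and the optima are attained.

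If $h$ were unrestricted, $D(y)$ would be the Fisher information of $y$ minus one. Two basic properties of that quantity survive the restriction to $\mathcal H$:

**Theorem 1** *(a) We have $D(y)\ge0$, with equality if and only if $y$ is Gaussian.*

*(b) For every unit vector $\mathbf a$,*
$$D(\mathbf a^T\mathbf s)\le\sum_{i=1}^na_i^2D(s_i),\tag{5}$$
*and the inequality is strict if $\mathbf a$ has more than one nonzero entry.*

The proof is in Appendix A. It uses the fact that an average of shifted cosines is again a cosine. A cosine fitted to a mixture therefore induces a cosine, of no greater frequency, for each component in the mixture. On average, these do at least as well on the components as the original did on the mixture.

Now let $\mathbf R$ be orthogonal with rows $\mathbf r_k^T$. Its columns have unit norm, so summing (5) gives
$$\sum_kD(\mathbf r_k^T\mathbf s)\le\sum_iD(s_i),\tag{6}$$
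with equality exactly when $\mathbf R$ is a signed permutation matrix. This leads to the main result. We measure the error by $d(\mathbf W)=\min_{\mathbf P}\|\mathbf{WA}-\mathbf P\|$, where $\mathbf P$ runs over the signed permutation matrices and the norm is the Frobenius norm.

**Theorem 2** *For every $\rho>0$ and $\Omega>0$, the score matching estimator in the cosine model satisfies $d(\hat{\mathbf W})\to0$ almost surely. If, in addition, $E\|\mathbf s\|^p<\infty$ for some $p>4$, then $d(\hat{\mathbf W})=O_P(T^{-1/2})$.*

The proof is in Appendix B. The constants $\rho$ and $\Omega$ depend neither on the components nor on $T$. The true pdf's need not be smooth, and the best-fitting frequencies need not be unique. Both proofs apply unchanged if (2) contains any fixed number of cosines.

The same phenomenon occurs for the likelihood, where we can also drop the orthogonality constraint. For this, we free the amplitude and the quadratic coefficient. Define
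$$\mathbf t_\omega(\xi)=\Big(\xi,\ \xi^2,\ \frac{6(\omega\xi-\sin\omega\xi)}{\omega^3},\ \frac{24(\cos\omega\xi-1+\omega^2\xi^2/2)}{\omega^4}\Big)^T,$$
and let $\mathbf t_0(\xi)=(\xi,\xi^2,\xi^3,\xi^4)^T$ be its limit. With $\varphi$ the standard Gaussian pdf, put
$$p(\xi;\omega,\boldsymbol\beta)=\exp\big(\boldsymbol\beta^T\mathbf t_\omega(\xi)-\Lambda_\omega(\boldsymbol\beta)\big)\varphi(\xi).\tag{7}$$
Here $\omega\in[0,\Omega]$, and $\boldsymbol\beta\in\mathbb R^4$ is any vector for which the log-normalization constant $\Lambda_\omega(\boldsymbol\beta)$ is finite. For $\omega>0$, the log-density is again a quadratic plus one cosine.

We fit the pdf $|\det\mathbf U|\prod_kp(\mathbf u_k^T\mathbf z;\omega_k,\boldsymbol\beta_k)$, requiring only that the rows of $\mathbf U$ have unit norm. Whitening now does nothing more than fix the location and scale of each output.

**Theorem 3** *Assume $E\|\mathbf s\|^4<\infty$, and fix any $\Omega>0$. Almost surely, the likelihood of this model has a global maximizer for all large $T$, and every sequence of global maximizers satisfies $d(\hat{\mathbf U}\mathbf V)\to0$.*

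The proof is in Appendix C.

## 3. Examples

We give three examples, all calculated analytically. The first two show how more familiar models fail.

### 3.1 The Logistic Model

Consider (1) with a fixed $G$, unwhitened data and unconstrained $\mathbf W$, as in Hyvärinen (2005, Section 3.2). With $g=G'$ and $y_k=\mathbf w_k^T\mathbf x$, the population objective is
$$J(\mathbf W)=\sum_k\|\mathbf w_k\|^2E\{g'(y_k)\}+\frac12\sum_{j,k}\mathbf w_j^T\mathbf w_kE\{g(y_j)g(y_k)\}.\tag{8}$$
The logistic model has $G(\xi)=-2\log\cosh\xi$, once its scale constant is absorbed in the $\mathbf w_k$.

Suppose that the components are symmetric and $\mathbf W$ is separating. For $j\ne i$, the derivative of $J$ along $\mathbf w_i\mapsto\mathbf w_i+\epsilon\mathbf w_j$ is
$$\mathbf w_i^T\mathbf w_j\,\big[\,2E\{g'(y_i)\}+E\{g(y_i)^2\}+E\{g'(y_i)\}E\{y_jg(y_j)\}\,\big].\tag{9}$$
The corresponding derivative of the likelihood is always zero (Pham and Garat, 1997). The bracket in (9) vanishes when the model is correct, but not in general.

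**Theorem 4** *Let the model be logistic and the components Laplacian. If the columns of $\mathbf A$ are not mutually orthogonal, then no separating matrix is a stationary point of (8). Consequently, almost surely, no sequence of local minimizers of the sample objective has a separating matrix as a limit point.*

Formula (9) and the theorem are proven in Appendix D. The mixing matrix of the original simulation is not reported, so we cannot tell whether it had orthogonal columns or whether the bias was hidden by sampling error.

The global minimum can be wrong even if there is no mixing at all. Let $x_1$ have a pdf proportional to $\cosh^{-4}$, and let $x_2$ be independent of it and logistic with standard deviation $\sigma$. The choice $\mathbf w_1=\mathbf w_2=(1,0)^T$ reproduces the score of $x_1$ exactly, so its squared distance from the data score is $O(\sigma^{-2})$. For a separating matrix, the squared distance is at least
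$$\min_cE\{(4\tanh x_1-2c\tanh cx_1)^2\}>0,$$
which does not depend on $\sigma$. For large $\sigma$, spending both filters on one component is thus better than separating.

### 3.2 Nonlinearities from a Fixed Linear Space

Whitening and orthogonality remove both of these defects, but they are not sufficient. Suppose that $\mathcal H$ is replaced by the span of fixed $C^1$ functions $h_1,\dots,h_m$ which, with their derivatives, grow at most polynomially. This covers $G'(\xi)=-\xi+\alpha\tanh\xi$, polynomials of bounded degree, and cosines of fixed frequencies.

Choose a nonzero smooth function $k$ of compact support such that $k\varphi$ is orthogonal to $1$, $\xi$, $\xi^2$ and all the $\xi h_j(\xi)-h_j'(\xi)$. This is possible because there are only finitely many linear constraints. For small $\epsilon>0$, the function $(1+\epsilon k)\varphi$ is a standardized non-Gaussian pdf. Give this pdf to all the components.

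Then $E\{s_ih(s_i)-h'(s_i)\}=0$ for all $h$ in the span, as for a Gaussian variable, and so $D(s_i)=0$. Since $D\ge0$ always, the separating rotations are global *maximizers* of the population objective after it has been minimized over the nonlinearities. No such linear family can therefore have the property of Theorem 2. In particular, the frequency in (2) has to be estimated.

### 3.3 The Cosine Model with Laplacian Components

Let $y$ be symmetric with characteristic function $\chi$. An even part of $h$ can only decrease (4), so we may take $h(\xi)=\alpha\sin\omega\xi$, which gives
$$v(y;h)=-2\alpha\,[\chi'(\omega)+\omega\chi(\omega)]-\tfrac12\alpha^2[1-\chi(2\omega)].$$
For the Laplacian distribution, $\chi(\omega)=1/(1+r)$ with $r=\omega^2/2$. The maximum over $\alpha$ is $r^2(1+4r)/(1+r)^4$, which is largest at $r=(5+\sqrt{33})/4$. There $\omega$ and $\gamma$ are both about $2.32$, so $D(y)\approx0.459$ whenever $\rho,\Omega\ge3$.

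The Laplacian distribution has Fisher information 2. The expected squared distance between the fitted and the true score is thus $2-1-D(y)\approx0.541$, compared with 1 for a Gaussian model. The pdf is poorly estimated however large the sample is, while the separating matrix is estimated at the rate $T^{-1/2}$.

## 4. Discussion

We now relate the results to earlier work and state their limits.

### 4.1 Comparison with Parametric Methods

For misspecified maximum likelihood, the classical theory concerns stationarity and local stability of the separating solution (Pham and Garat, 1997; Amari et al., 1997). Forré (2026) gives a recent account. Stability can be obtained for most components by switching between two nonlinearities (Hyvärinen and Oja, 1998; Lee et al., 1999), or by estimating the nonlinearity in a fixed linear space (Pham and Garat, 1997). These results do not locate the global optimum. Cumulant contrasts do have the right global optimum, provided that at most one component has a vanishing cumulant of the chosen order (Comon, 1994).

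Bounding the entropy by the maximum entropy under a few constraints, which is what (7) amounts to, was proposed for ICA by Hyvärinen (1998) and developed by Li and Adalı (2010), with other constraint functions. To our knowledge, Theorems 2 and 3 are the first to give one finite-dimensional density model whose global optimum is correct for all identifiable components, subject only to the existence of pdf's and moments.

### 4.2 Comparison with Non-Parametric Methods

Consistency for all identifiable components is known for the log-concave maximum likelihood estimator (Samworth and Yuan, 2012). It is also known for a dependence measure that integrates over the joint characteristic function (Eriksson and Koivunen, 2003; Chen and Bickel, 2005). Those results need weaker moment conditions than ours. Chen and Bickel (2006) attain efficiency with growing spline spaces. Yeredor (2000) and Goyal et al. (2014) use derivatives of the log-characteristic function at a few points, without fitting a density. What we add is that fitting a density requires no approximation power: a four-parameter subfamily of the log-concave densities suffices.

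The unrestricted form of (5) is the inequality of Stam (1959) and Blachman (1965). Related inequalities for polynomial estimators are given by Kagan et al. (2014), and our proof uses the projection of Hoeffding (1948), a standard tool in that literature. Deriving separation criteria from convolution inequalities goes back to Donoho (1981) and Huber (1985). The step with Hadamard's inequality in Appendix C follows Pham (2001). The new ingredient is a family that is closed under the projection, detects every non-Gaussian distribution, and is still finite-dimensional.

### 4.3 Conclusion

Score matching with the logistic model is in general not consistent under misspecification. With a quadratic and one cosine, score matching on whitened data and maximum likelihood are both consistent for all components that satisfy our assumptions. The results concern global optima, and they do not exclude other local optima. We claim no efficiency, we have not proven a rate in Theorem 3, and we do not know which other small families share the property.

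## Appendix A. Proof of Theorem 1

(a) Taking $h=0$ gives $D\ge0$. If $y$ is Gaussian, partial integration gives $E\{yh(y)-h'(y)\}=0$, so $D(y)=0$.

Conversely, let $D(y)=0$. If $h\in\mathcal H$ and $|\epsilon|\le1$, then $\epsilon h\in\mathcal H$, so $v(y;\epsilon h)\le0$. The term linear in $\epsilon$ must vanish, that is, $E\{yh(y)-h'(y)\}=0$. Applying this to small multiples of $\sin\omega\xi$ and $\cos\omega\xi$ shows that the characteristic function satisfies $\chi'(\omega)=-\omega\chi(\omega)$ for $|\omega|\le\Omega$. Hence $\chi(\omega)=e^{-\omega^2/2}$ near zero. So $y$ has all the moments of the standard Gaussian distribution, which is determined by its moments.

(b) Let $y=\mathbf a^T\mathbf s$ and $h\in\mathcal H$. Sums below run over the $i$ with $a_i\ne0$. Put $y_{-i}=y-a_is_i$, and define
$$h_i(\xi)=\frac{E\{h(a_i\xi+y_{-i})\}-E\{h(y)\}}{a_i}.$$
With $\kappa_i$ the value at $\omega$ of the characteristic function of $y_{-i}$, we have
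$$h_i'(\xi)=E\{h'(a_i\xi+y_{-i})\}=\gamma|\kappa_i|\cos(a_i\omega\xi+\tau+\arg\kappa_i).\tag{10}$$
Since $|\kappa_i|\le1$ and $|a_i|\le1$, it follows that $h_i\in\mathcal H$.

By independence, $E\{h(y)\mid s_i\}=E\{h(y)\}+a_ih_i(s_i)$. Therefore
$$E\{yh(y)\}=\sum_ia_iE\{s_ih(y)\}=\sum_ia_i^2E\{s_ih_i(s_i)\}.$$
By (10), $E\{h_i'(s_i)\}=E\{h'(y)\}$ for each $i$, so that
$$E\{h'(y)\}=\sum_ia_i^2E\{h_i'(s_i)\}.$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto the sums of zero-mean functions of single components. Then $\Pi h(y)=\sum_ia_ih_i(s_i)$, and the terms of this sum are orthogonal. With $e=h(y)-\Pi h(y)$, we get
$$E\{h(y)^2\}=\sum_ia_i^2E\{h_i(s_i)^2\}+E\{e^2\}.$$
The last three displayed equations give the identity
$$v(y;h)=\sum_ia_i^2\,v(s_i;h_i)-E\{e^2\},\tag{11}$$
which implies (5).

Suppose that equality holds in (5) and that, say, $a_1a_2\neq0$. One of $s_1,s_2$ is non-Gaussian, so $D(y)>0$ by (a). Let $h$ attain $D(y)$. It is not affine, because an affine $h$ has $v(y;h)=-E\{h(y)^2\}\le0$.

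By (11), $e=0$ almost surely. Since $\mathbf s$ has a pdf, the real-analytic function $h(\mathbf a^T\boldsymbol\xi)-\sum_ia_ih_i(\xi_i)$ vanishes on a set of positive Lebesgue measure, and hence on all of $\mathbb R^n$. Differentiating with respect to $\xi_1$ and $\xi_2$ gives $a_1a_2h''\equiv0$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

We use two standard facts (van der Vaart, 1998, Example 19.8 and Theorem 19.5). First, the strong law of large numbers holds uniformly over a class of functions that depend continuously on a parameter in a compact set and have an integrable envelope. Second, if the $L^2$ bracketing numbers of a class grow at most polynomially, its sample averages converge uniformly at the rate $O_P(T^{-1/2})$. The letter $C$ denotes constants that depend only on $n,\rho,\Omega$.

**Change of variables.** Let $\mathbf S$ be the sample covariance matrix of the $\mathbf s(t)$, and put $\hat{\mathbf s}(t)=\mathbf S^{-1/2}(\mathbf s(t)-\bar{\mathbf s})$. The matrix $\mathbf{VAS}^{1/2}$ is orthogonal. With $\mathbf R=\mathbf{UVAS}^{1/2}$, we have
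$$\mathbf U\mathbf z(t)=\mathbf R\hat{\mathbf s}(t),\qquad\mathbf{UVA}=\mathbf R\mathbf S^{-1/2}.\tag{12}$$
Let $\delta_T=\|\mathbf S^{-1/2}-\mathbf I\|+\|\mathbf S^{-1/2}\bar{\mathbf s}\|$. Then
$$\|\hat{\mathbf s}(t)-\mathbf s(t)\|\le\delta_T(1+\|\mathbf s(t)\|).\tag{13}$$
Almost surely $\delta_T\to0$, so we may assume $\delta_T\le1$. With finite fourth moments, $\delta_T=O_P(T^{-1/2})$.

By (3), the estimator $(\hat{\mathbf R},\hat{\boldsymbol\theta})$ maximizes
$$\tilde F(\mathbf R,\boldsymbol\theta)=\frac1T\sum_{t,k}f(\mathbf r_k^T\hat{\mathbf s}(t);\theta_k)$$
over orthogonal $\mathbf R$ and $\boldsymbol\theta\in\Theta^n$. Let $F(\mathbf R,\boldsymbol\theta)=\sum_kE\{f(\mathbf r_k^T\mathbf s;\theta_k)\}$. We consider both functions on the convex set of matrices whose rows have norm at most one.

On $\Theta$, we have $|h(\xi)|\le\rho(1+|\xi|)$, and $h',h'',h'''$ are uniformly bounded. With primes denoting derivatives in $\xi$, direct differentiation gives
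$$|f|+\|\nabla_\theta f'\|\le C(1+|\xi|)^2,\qquad|f'|+|f''|\le C(1+|\xi|).\tag{14}$$

**Consistency.** By (13) and (14), replacing $\hat{\mathbf s}(t)$ by $\mathbf s(t)$ changes $\tilde F$ by at most $C\delta_T\frac1T\sum_t(1+\|\mathbf s(t)\|)^2$. The uniform law of large numbers then shows that $\tilde F\to F$ uniformly, almost surely.

Every limit point $(\mathbf R,\boldsymbol\theta)$ of the estimators therefore maximizes $F$ over orthogonal matrices and $\Theta^n$. For orthogonal $\mathbf R$, we have $\max_{\boldsymbol\theta}F(\mathbf R,\boldsymbol\theta)=\sum_kD(\mathbf r_k^T\mathbf s)$. By the equality case of (6), $\mathbf R$ is a signed permutation matrix. By (12), $d(\hat{\mathbf W})\to0$.

**Curvature.** Assume now that a moment of order $p>4$ is finite. The objective is unchanged if we permute the rows together with their parameters. It is also unchanged if we reverse the sign of a row and replace its $h(\xi)$ by $-h(-\xi)$. So we may assume that $\hat{\mathbf R}\to\mathbf I$. Then $\hat{\boldsymbol\theta}$ approaches the compact set $\Theta^*$ of maximizers of $F(\mathbf I,\cdot)$.

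Near $\mathbf I$, write $\mathbf R=\exp\mathbf Q$ with $\mathbf Q$ antisymmetric, and put $\Phi(\mathbf Q,\boldsymbol\theta)=F(\exp\mathbf Q,\boldsymbol\theta)$. By (14) and dominated convergence, the Hessian of $\Phi$ in $\mathbf Q$ exists and is continuous in $(\mathbf Q,\boldsymbol\theta)$. The gradient at $\mathbf Q=\mathbf 0$ vanishes for *every* $\boldsymbol\theta$, because $E\{f'(s_k;\theta_k)s_j\}=0$ for $j\ne k$.

Fix $\boldsymbol\theta\in\Theta^*$, and let $h^{(k)}$ be the function given by $\theta_k$. It attains $D(s_k)$, and so $E\{h^{(k)}(s_k)\}=0$. Summing (11) over the rows of $\mathbf R$ gives
$$\Phi(\mathbf 0,\boldsymbol\theta)-\Phi(\mathbf Q,\boldsymbol\theta)\ge\sum_kE\{e_k^2\},\qquad e_k=(1-\Pi)\,h^{(k)}(\mathbf r_k^T\mathbf s).$$
Let $\zeta_k$ be the derivative of $h^{(k)}$ at $s_k$. Since second derivatives are bounded and fourth moments are finite, we have in $L^2$
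$$h^{(k)}(\mathbf r_k^T\mathbf s)=h^{(k)}(s_k)+\zeta_k\sum_{j\ne k}q_{kj}s_j+O(\|\mathbf Q\|^2).$$
The operator $1-\Pi$ removes the first term and replaces $\zeta_k$ by $\zeta_k-E\{\zeta_k\}$ in the second. Hence
$$\sum_kE\{e_k^2\}=\sum_{k<j}(\operatorname{var}\zeta_k+\operatorname{var}\zeta_j)\,q_{kj}^2+O(\|\mathbf Q\|^3).$$

If $s_k$ is non-Gaussian, then $D(s_k)>0$ and $h^{(k)}$ is not affine. As $s_k$ has a pdf, $\operatorname{var}\zeta_k>0$. Every pair of indices includes a non-Gaussian component, so the Hessian is negative definite at each point of $\{\mathbf 0\}\times\Theta^*$. By compactness, continuity and the vanishing of the gradient, there is a $c>0$ such that
$$\Phi(\mathbf 0,\boldsymbol\theta)-\Phi(\mathbf Q,\boldsymbol\theta)\ge c\|\mathbf Q\|^2\tag{15}$$
for all small $\mathbf Q$ and all $\boldsymbol\theta$ near $\Theta^*$.

**Fluctuations.** Let $\eta_T=\sup_{\mathbf R,\boldsymbol\theta}\|\nabla_{\mathbf R}(\tilde F-F)\|$. The gradient of $\tilde F$ with respect to a row $\mathbf r$ is the sample average of $f'(\mathbf r^T\hat{\mathbf s};\theta)\hat{\mathbf s}$. By (13) and (14), replacing $\hat{\mathbf s}$ by $\mathbf s$ changes it by at most
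$$C\delta_T\frac1T\sum_t(1+\|\mathbf s(t)\|)^3=O_P(T^{-1/2}).$$

The function $f'(\mathbf r^T\mathbf s;\theta)\mathbf s$ is bounded by $C(1+\|\mathbf s\|)^2$, and its derivative in $(\mathbf r,\theta)$ is bounded by $C(1+\|\mathbf s\|)^3$. Choose $\alpha\in(0,1]$ with $4+2\alpha\le p$. Moving $(\mathbf r,\theta)$ a distance $\epsilon$ changes the function by at most $C\epsilon^\alpha(1+\|\mathbf s\|)^{2+\alpha}$, which is square integrable. The bracketing numbers thus grow polynomially, and $\eta_T=O_P(T^{-1/2})$.

Finally, write $\hat{\mathbf R}=\exp\hat{\mathbf Q}$, and note that $\tilde F(\hat{\mathbf R},\hat{\boldsymbol\theta})\ge\tilde F(\mathbf I,\hat{\boldsymbol\theta})$. For large $T$, (15) gives
$$c\|\hat{\mathbf Q}\|^2\le(\tilde F-F)(\hat{\mathbf R},\hat{\boldsymbol\theta})-(\tilde F-F)(\mathbf I,\hat{\boldsymbol\theta})\le\eta_T\|\hat{\mathbf R}-\mathbf I\|\le\eta_T\|\hat{\mathbf Q}\|.$$
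So $\|\hat{\mathbf R}-\mathbf I\|\le\eta_T/c$, and the rate follows from (12). ∎

## Appendix C. Proof of Theorem 3

For a variable $y$ of zero mean and unit variance, let $\mathrm{KL}(y)$ be the Kullback–Leibler divergence of its distribution from the standard Gaussian. Then $e^{-2\mathrm{KL}(y)}$ is its entropy power.

We use the entropy power inequality in the following form (Stam, 1959; Blachman, 1965; for equality see also Carlen and Soffer, 1991). If the $y_i$ are independent and standardized, the $\mathrm{KL}(y_i)$ are finite, and $\mathbf a$ is a unit vector, then
$$e^{-2\mathrm{KL}(\sum_ia_iy_i)}\ge\sum_ia_i^2e^{-2\mathrm{KL}(y_i)}.\tag{16}$$
If $\mathbf a$ has more than one nonzero entry, equality requires every $y_i$ with $a_i\neq0$ to be Gaussian.

Define
$$\ell(\boldsymbol\beta,\omega,\mathbf m)=\boldsymbol\beta^T\mathbf m-\Lambda_\omega(\boldsymbol\beta),\qquad N_\omega(y)=\sup_{\boldsymbol\beta}\ell(\boldsymbol\beta,\omega,E\{\mathbf t_\omega(y)\}).$$
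The function $\ell$ takes values in $[-\infty,\infty)$, is concave in $\boldsymbol\beta$, and is zero at $\boldsymbol\beta=\mathbf 0$. By Fatou's lemma, it is jointly upper semicontinuous.

**Lemma 5** *Let $y$ be standardized, with a pdf and a finite fourth moment. Let $\omega\in[0,\Omega]$ and $\mathbf m=E\{\mathbf t_\omega(y)\}$.*

*(a) There is a ball outside which $\ell(\cdot,\omega',\mathbf m')<0$ for all $(\omega',\mathbf m')$ near $(\omega,\mathbf m)$. In particular, $N_\omega(y)$ is attained at some $\boldsymbol\beta^*$.*

*(b) Let $y^*$ have the fitted pdf $p(\cdot;\omega,\boldsymbol\beta^*)$. Then $\mathrm{KL}(y^*)=N_\omega(y)$. Moreover $E\{\mathbf t_\omega(y^*)\}=\mathbf m$, except that for $\omega=0$ the fourth moment of $y^*$ may be smaller than that of $y$.*

*Proof of lemma.* (a) For $\boldsymbol\beta\ne\mathbf 0$, the function $\boldsymbol\beta^T(\mathbf t_\omega(\xi)-\mathbf m)$ is analytic and nonconstant, and has mean zero under the pdf of $y$. It is therefore positive on some interval. Consequently, as $c\to\infty$,
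$$\ell(c\boldsymbol\beta,\omega,\mathbf m)=-\log\int e^{c\boldsymbol\beta^T(\mathbf t_\omega(\xi)-\mathbf m)}\varphi(\xi)\,d\xi\to-\infty.$$
The closed convex set $\{\boldsymbol\beta:\ell\ge0\}$ contains the origin but no ray from it, so it is bounded. Thus $\ell<0$ on some sphere around the origin. By upper semicontinuity and compactness, this remains true for nearby $(\omega',\mathbf m')$. By concavity, $\ell<0$ outside the sphere as well.

(b) If $\boldsymbol\beta^*$ is interior to the set where $\Lambda_\omega$ is finite, the gradient of $\ell$ vanishes there. This means that $E\{\mathbf t_\omega(y^*)\}=\mathbf m$, and then $\mathrm{KL}(y^*)=\ell(\boldsymbol\beta^*,\omega,\mathbf m)$.

For $\omega>0$, the function $\boldsymbol\beta^T\mathbf t_\omega$ is a quadratic plus a bounded function. So $\Lambda_\omega$ is finite exactly when the coefficient of $\xi^2$ is below $1/2$, and $\boldsymbol\beta^*$ is interior.

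For $\omega=0$, either $\beta_4^*<0$ and $\boldsymbol\beta^*$ is interior, or $\beta^*_3=\beta^*_4=0$. In the latter case the fit is the best Gaussian fit, so $\boldsymbol\beta^*=\mathbf 0$ and $\mathrm{KL}(y^*)=N_0(y)=0$. The one-sided derivative of $\ell$ at $\mathbf 0$ in the direction $(0,0,c,-1)$ is $cm_3-(m_4-3)$. It must be nonpositive for every real $c$, so $m_3=0$ and $m_4\ge3$. This proves the lemma.

Put $N(s_i)=\sup_{0\le\omega\le\Omega}N_\omega(s_i)$. The map $\omega\mapsto E\{\mathbf t_\omega(s_i)\}$ is continuous, because $\|\mathbf t_\omega(\xi)\|\le C(1+|\xi|)^4$. By Lemma 5(a), compactness and upper semicontinuity, $N(s_i)$ is finite and attained.

If $N(s_i)=0$, all the fitted variables are standard Gaussian. By Lemma 5(b), $s_i$ then has the Gaussian characteristic function on $[-\Omega,\Omega]$. As in Appendix A, it is Gaussian.

**Lemma 6** *For every unit vector $\mathbf a$ and every $\omega\in[0,\Omega]$,*
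$$e^{-2N_\omega(\mathbf a^T\mathbf s)}\ge\sum_ia_i^2e^{-2N(s_i)},$$
*with strict inequality if $\mathbf a$ has more than one nonzero entry.*

*Proof of lemma.* For $a_i\ne0$, let $s_i^*$ be the fitted variable of $s_i$ at frequency $|a_i|\omega$, and take these variables independent. Put $y=\sum a_is_i$ and $y^*=\sum a_is_i^*$.

If $\omega>0$, then $s_i$ and $s_i^*$ have the same mean, the same variance and the same characteristic function at $a_i\omega$. Characteristic functions multiply, so $E\{\mathbf t_\omega(y^*)\}=E\{\mathbf t_\omega(y)\}$.

If $\omega=0$, additivity of cumulants shows that $y^*$ has the first three moments of $y$, and a fourth moment that is no larger. Also, $\beta_4\le0$ whenever $\Lambda_0(\boldsymbol\beta)$ is finite.

In both cases, for every $\boldsymbol\beta$ with $\Lambda_\omega(\boldsymbol\beta)$ finite,
$$\ell(\boldsymbol\beta,\omega,E\{\mathbf t_\omega(y)\})\le\ell(\boldsymbol\beta,\omega,E\{\mathbf t_\omega(y^*)\})\le\mathrm{KL}(y^*).$$
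The last step holds because the difference is the divergence of $y^*$ from $p(\cdot;\omega,\boldsymbol\beta)$. By (16) and Lemma 5(b),
$$e^{-2N_\omega(y)}\ge e^{-2\mathrm{KL}(y^*)}\ge\sum_ia_i^2e^{-2\mathrm{KL}(s_i^*)}\ge\sum_ia_i^2e^{-2N(s_i)}.$$
If $\mathbf a$ has more than one nonzero entry, equality throughout requires $N(s_i)=\mathrm{KL}(s_i^*)=0$ for at least two indices. Two components would then be Gaussian, which is excluded. This proves the lemma.

Now let $\mathbf R$ have rows of unit norm. Apply Hadamard's inequality to $\mathbf R\operatorname{diag}(e^{-N(s_i)})$, and then Lemma 6:
$$(\det\mathbf R)^2\prod_ie^{-2N(s_i)}\le\prod_k\sum_ir_{ki}^2e^{-2N(s_i)}\le\prod_ke^{-2N_{\omega_k}(\mathbf r_k^T\mathbf s)}.$$
In other words,
$$\log|\det\mathbf R|+\sum_kN_{\omega_k}(\mathbf r_k^T\mathbf s)\le\sum_iN(s_i).\tag{17}$$
Equality requires $\mathbf R$ to be invertible with one nonzero entry in each row, that is, a signed permutation matrix.

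It remains to pass to the sample. In the variables (12), the average log-likelihood is, up to a constant,
$$\tilde L=\log|\det\mathbf R|+\sum_k\ell\big(\boldsymbol\beta_k,\omega_k,\tilde{\mathbf m}(\mathbf r_k,\omega_k)\big),\qquad\tilde{\mathbf m}(\mathbf r,\omega)=\frac1T\sum_t\mathbf t_\omega(\mathbf r^T\hat{\mathbf s}(t)).$$
We have $\|\mathbf t_\omega'(\xi)\|\le C(1+|\xi|)^3$. By (13) and the uniform law of large numbers, $\tilde{\mathbf m}(\mathbf r,\omega)$ converges almost surely to the continuous function $E\{\mathbf t_\omega(\mathbf r^T\mathbf s)\}$, uniformly over unit vectors $\mathbf r$ and $\omega\in[0,\Omega]$.

By Lemma 5(a) and compactness, there is a single ball such that, for large $T$, any $\boldsymbol\beta_k$ outside it is worse than $\boldsymbol\beta_k=\mathbf 0$. We are thus maximizing an upper semicontinuous function on a compact set, and a maximizer exists.

Evaluating $\tilde L$ at $\mathbf R=\mathbf I$, with the parameters that attain the $N(s_i)$, shows that $\liminf_T\max\tilde L\ge\sum_iN(s_i)$. Along any convergent subsequence of maximizers, upper semicontinuity bounds $\limsup\max\tilde L$ by the left side of (17) at the limit. So equality holds in (17), and the limit of $\hat{\mathbf R}$ is a signed permutation matrix. By (12), the theorem follows. ∎

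## Appendix D. Proof of Theorem 4

Let $\mathbf W$ be separating, and write $c_{ij}=\mathbf w_i^T\mathbf w_j$. The derivative of (8) along $\mathbf w_i\mapsto\mathbf w_i+\epsilon\mathbf w_j$, with $j\neq i$, is
$$2c_{ij}E\{g'(y_i)\}+c_{ii}E\{g''(y_i)y_j\}+\sum_kc_{jk}E\{g(y_i)g(y_k)\}+\sum_kc_{ik}E\{g'(y_i)y_jg(y_k)\}.$$
The $y_k$ are independent and symmetric, and $g$ is odd. Hence the second term vanishes, only $k=i$ contributes to the first sum, and only $k=j$ to the second. This gives (9).

Now let $g=-2\tanh$, and let $y_i$ have the pdf $\frac12\lambda_ie^{-\lambda_i|\xi|}$. For a Laplacian variable $y$ with parameter $\lambda$, define
$$S(\lambda)=E\{\cosh^{-2}y\},\qquad M(\lambda)=E\{y\tanh y\}.$$
Both can be expressed by
$$B(\lambda)=\int_0^\infty e^{-\lambda\xi}\tanh\xi\,d\xi=\frac1\lambda+2\sum_{k\ge1}\frac{(-1)^k}{\lambda+2k}.$$
Indeed, $S=\lambda^2B$ by partial integration, and $M=-\lambda B'$.

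Suppose that $\mathbf W$ is stationary. On separating matrices the cross terms in (8) vanish, and row $i$ contributes $\|\mathbf w_i\|^2(2-4S(\lambda_i))$. As the row is rescaled, this is a fixed positive multiple of $2\lambda_i^{-2}-4B(\lambda_i)$. Setting the derivative to zero gives
$$\lambda_i^2M(\lambda_i)=1\quad\text{for all }i.$$

The function $\lambda^2M(\lambda)=\int_0^\infty\xi e^{-\xi}\lambda\tanh(\xi/\lambda)\,d\xi$ is increasing. At $\lambda=4/3$ it equals
$$\frac43\Big[1-8\Big(\frac1{5^2}-\frac1{8^2}+\frac1{11^2}-\frac1{14^2}+\frac1{17^2}-\cdots\Big)\Big]>1,$$
because the alternating series is less than the sum of the five terms shown, which is below $0.0310<1/32$. Hence $\lambda_i<4/3$ and $M(\lambda_i)>9/16$ for all $i$.

The function $S$ is also increasing, so
$$S(\lambda_i)<S(4/3)=\frac43\Big[1-4\Big(\frac15-\frac18+\frac1{11}-\cdots\Big)\Big].$$
An alternating series whose terms decrease convexly to zero is at least half of its first term. Applying this from the term $1/11$ on, the series is at least $\frac15-\frac18+\frac1{22}>0.12$. Thus $S(\lambda_i)<0.694<16/23$.

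The bracket in (9) therefore satisfies
$$4\big[1-S(\lambda_i)(2-M(\lambda_j))\big]>4\Big[1-\frac{16}{23}\cdot\frac{23}{16}\Big]=0.$$
So stationarity forces $\mathbf W\mathbf W^T$ to be diagonal. Since $\mathbf W$ is separating, this means that $(\mathbf A^T\mathbf A)^{-1}$ is diagonal, contrary to the assumption.

Finally, $g$, $g'$ and $g''$ are bounded, so the gradient of the sample objective converges almost surely to that of $J$, uniformly on compact sets. Every limit point of local minimizers of the sample objective is thus stationary for $J$, and cannot be separating. ∎
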